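# A Critical Latent Dimension for the Smoothness of Deep Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for Variational Autoencoders (VAE) rest on the smoothness of the expected ELBO, and the known smoothness constants grow exponentially with depth. These constants are obtained by bounding derivatives for each latent sample before averaging. This paper asks whether the exponential growth survives the average. We consider soft-clipping or tanh decoders of fixed, sufficiently large width, with Gaussian weights in the regime where backpropagated gradients explode. We prove that the mean square of the $k$-th derivative of the expected ELBO grows exponentially with depth if and only if the latent dimension satisfies $d_z<2k$, and we identify the exponent for wide decoders. For $d_z>2k$, it is bounded uniformly in depth. Thus the exact gradient explodes only for $d_z=1$, and the curvature only for $d_z\le 3$. We extend the uniform bound to deep encoders. For Langevin training with sufficiently large batches, we deduce a rate of $\mathcal O(\log n/\sqrt n)$ whose constant does not depend on depth.

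## 1 INTRODUCTION

Variational Autoencoders (Kingma and Welling, 2014; Rezende et al., 2014) are generative models trained by maximizing the Evidence Lower Bound (ELBO). The objective is an expectation over a continuous latent variable, and its gradient is estimated by backpropagating through latent samples. The regularity of the objective determines the admissible step size, while the variance of the estimator determines the number of samples required.

Existing analyses deduce the regularity of the objective from that of its integrand. This is the case for Black-Box Variational Inference (Domke, 2020; Labarrière et al., 2026). For Deep Gaussian VAE with $N$ layers and weights of norm at most $a$, Surendran et al. (2025) obtain smoothness constants of order $Na^{2(N-1)}$. These constants also increase with the latent dimension, and they multiply the resulting convergence rates.

The effect of depth on typical parameters is studied through random networks. Poole et al. (2016) and Schoenholz et al. (2017) identify a chaotic phase, in which the squared gradient at one input grows like $\chi^N$ with $\chi>1$. Hanin and Nica (2020) analyze single-input gradients of ReLU networks at finite width, and Balduzzi et al. (2017) show that gradients at different inputs decorrelate. Closest to our work are two results at infinite width. Xiao et al. (2020) show that, in the chaotic phase, the neural tangent kernel explodes on the diagonal but stays bounded at two fixed distinct inputs. Di Lillo et al. (2025) show that the moments of the angular power spectrum grow exponentially. In dynamical systems, averages can be differentiable although trajectories are unstable (Ruelle, 1997), a contrast also observed for reparameterization gradients (Parmas et al., 2018).

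These results do not determine whether the derivatives of the expected ELBO explode. The latent integral involves arbitrarily close inputs, and the width stays fixed as the depth grows. We answer this question, and our contributions are as follows.

- We show that averaging a chaotic network over an input law of dimension larger than $2k$ makes its $k$-th parameter derivative bounded in mean square, uniformly in depth (Proposition 3.1).
- We prove that $d_z=2k$ is the exact threshold for exponential growth in Deep Gaussian VAE and $\beta$-VAE. For wide decoders, averaging lowers the exponent from at least $k\log\chi$ to $(k-d_z/2)_+\log\chi$ (Theorem 3.2).
- We remove the dependence on the depth of the encoder when the data have dimension larger than $2k$ (Theorem 3.3).
- We derive a convergence rate for Langevin training in which depth affects only the batch size (Theorem 3.4).

The proofs use several ideas from other fields. Averages over $d$-planes gain $d/2$ derivatives in $L^2$ (Strichartz, 1981), and energy integrals quantify such gains for general measures (Peres and Schlag, 2000). We implement this with Hermite expansions, as used for neural kernels by Daniely et al. (2016). To pass through the layers, we apply the two-point method for random dynamical systems (Baxendale and Stroock, 1988; Blumenthal et al., 2023). The lower bound borrows the frequency splitting of velocity averaging lemmas (Golse et al., 1988).

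## 2 NOTATION AND BACKGROUND

**Notations.** We write $\nabla^k$ for the tensor of partial derivatives of order $k$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. A network with $N\ge3$ layers, activation $f$ and parameters $\theta_\ell=(W_\ell,b_\ell)$ is defined by
$$
h_0=y,\qquad u_\ell=W_\ell h_{\ell-1}+b_\ell,\qquad h_\ell=f(u_\ell)\in\mathbb R^{m_\ell},\qquad \mathsf{NN}(y;\theta)=h_N .
$$
All hidden layers have width $m_1=\dots=m_{N-1}=m$. The symbol $\mathbb E$ without subscript includes the expectation over random parameters. Constants $C<\infty$ and $\tau\in(0,1)$ may change from line to line. They may depend on the width and on other fixed quantities, but never on a depth or a layer index.

**Background.** Let $\pi$ be a data distribution on $\mathbb R^{d_x}$ with finite second moment. The decoder is $p_\theta(x|z)=\mathcal N(x;G_\theta(z),c^2\mathrm I_{d_x})$ with $G_\theta=\mathsf{NN}(\cdot\,;\theta)$. The encoder is $q_\phi(z|x)=\mathcal N(z;\mu_\phi(x),\Sigma_\phi(x))$ on $\mathbb R^{d_z}$. Following Surendran et al. (2025), we assume that, for some positive constants,
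$$
\|\mu_\phi(x)\|\le C_\mu,\qquad c_\Sigma \mathrm I_{d_z}\preceq\Sigma_\phi(x)\preceq C_\Sigma \mathrm I_{d_z}. \tag{1}
$$
Up to an additive constant, the expected ELBO is
$$
\mathcal L(\theta,\phi)=-\frac1{2c^2}\,\mathbb E_{\pi,\phi}\|X-G_\theta(Z)\|^2-\beta\,\mathbb E_\pi\, \mathrm D_{\rm KL}\big(q_\phi(\cdot|X)\,\|\,\mathcal N(0,\mathrm I_{d_z})\big),
$$
where $(X,Z)\sim\pi(\mathrm dx)q_\phi(\mathrm dz|x)$. The standard VAE corresponds to $\beta=1$.

The worst-case smoothness constant is exponential in $N$ for every $d_z$. To see this, let $f$ be smooth and odd. Set $W_1$ and all biases to zero, and let each other $W_\ell$ have a single nonzero entry $a$ in position $(1,1)$. The second derivative of $\mathcal L$ in the first coordinate of $b_1$ is then $-a^{2(N-1)}f'(0)^{2N}/c^2$, which explodes when $af'(0)>1$. This decoder discards the latent variable, so no averaging takes place. We therefore study typical parameters.

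## 3 THEORETICAL PROPERTIES OF DEEP VAE

### 3.1 Smoothness Analysis in the General Setting

We work under three assumptions.

**Assumption 1.** The activation $f$ is odd, infinitely differentiable and concave on $[0,\infty)$. It is bounded, as is each of its derivatives, and $f'(u)\ge C^{-1}e^{-C|u|}$ for all $u$. We write $r=\sup|f|$.

Assumption 1 holds for tanh. It also holds for the generalized soft-clipping function of Surendran et al. (2025) with range $(-r,r)$ and any sharpness $s>0$, for which $f'(u)=\sinh(sr)/(\cosh(su)+\cosh(sr))$.

Given $\sigma_w,\sigma_b>0$ and $g\sim\mathcal N(0,1)$, define
$$
V(v)=\sigma_b^2+\sigma_w^2\,\mathbb E f(\sqrt v g)^2,\qquad \chi(v)=\sigma_w^2\,\mathbb E f'(\sqrt v g)^2 .
$$
The map $V$ is increasing, and $V(v)/v$ decreases strictly from $+\infty$ to $0$. Hence $V$ has a unique fixed point $v_*$, and its iterates converge to $v_*$ uniformly on compact intervals. We set $\chi=\chi(v_*)$.

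**Assumption 2.** The entries of $W_\ell$ and $b_\ell$ are independent, with laws $\mathcal N(0,\sigma_w^2/m_{\ell-1})$ and $\mathcal N(0,\sigma_b^2)$ respectively, and $\chi>1$.

Assumption 2 is the chaotic phase of Poole et al. (2016), with nonzero bias variance. It holds for all large $\sigma_w$, since $v_*\le\sigma_b^2+\sigma_w^2r^2$ and $\mathbb Ef'(\sqrt vg)^2\ge C^{-1}(1+v)^{-1/2}$.

**Assumption 3.** The input law $\nu$ satisfies, for some $p,\kappa>0$,
$$
\iint\big(1+\|y-y'\|^{-2p}\big)\,e^{\kappa(\|y\|^2+\|y'\|^2)}\,\nu(\mathrm dy)\nu(\mathrm dy')<\infty .
$$

Assumption 3 is a lower bound on the dimension of $\nu$. A nondegenerate Gaussian law on $\mathbb R^d$ satisfies it for every $p<d/2$, with one value of $\kappa$. The same is true of a compactly supported law that gives mass at most $Ct^d$ to balls of radius $t$.

Let $\psi(y,h)$ be measurable and smooth in $h$. Suppose that $\psi$ and each of its derivatives in $h$ are bounded on $\operatorname{supp}\nu\times[-r,r]^{m_N}$, and define
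$$
\Phi(\theta)=\int\psi\big(y,\mathsf{NN}(y;\theta)\big)\,\nu(\mathrm dy).
$$

**Proposition 3.1.** *Let $k\ge1$ and $\chi_+>\chi$, and let Assumptions 1–3 hold with $p\le k+1$. There is $m_*$, not depending on $N$, $p$ or $\psi$, such that the following hold for each $m\ge m_*$.*

*(i) If $p>k$, then, with $C$ and $\tau$ independent of $\psi$,*
$$
\mathbb E\|\nabla^k_{\theta_\ell}\Phi\|^2\le C\|\psi\|_\infty^2\,\tau^{N-\ell},\qquad \mathbb E\|\nabla_\theta^k\Phi\|^2\le C\|\psi\|_\infty^2 .
$$

*(ii) If $p<k$, then $\mathbb E\|\nabla_\theta^k\Phi\|^2\le C\chi_+^{(k-p)N}$.*

In part (i), the bound does not involve the derivatives of $\psi$. Each layer is regularized by the spread of its own input. The expansion that makes individual gradients explode also keeps distinct inputs apart, and so preserves this spread through all the layers.

### 3.2 Deep Gaussian VAE

We now state the main result. The encoder is any fixed encoder satisfying (1), and the depth $N$ of the decoder grows at fixed width.

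**Theorem 3.2.** *Let the decoder satisfy Assumptions 1 and 2. Fix $k\ge1$ and $1<\chi_-<\chi<\chi_+$, and write $M_N=\mathbb E\|\nabla^k_\theta\mathcal L(\theta,\phi)\|^2$. There is $m_*$ such that the following hold for each fixed $m\ge m_*$.*

*(i) If $d_z>2k$, then $\sup_NM_N<\infty$ and $\mathbb E\|\nabla^k_{\theta_\ell}\mathcal L\|^2\le C\tau^{N-\ell}$.*

*(ii) If $d_z=2k$, then $\limsup_N N^{-1}\log M_N\le0$.*

*(iii) If $d_z<2k$, then*
$$
\Big(k-\frac{d_z}2\Big)\log\chi_-\le\liminf_{N\to\infty}\frac{\log M_N}N\le\limsup_{N\to\infty}\frac{\log M_N}N\le\Big(k-\frac{d_z}2\Big)\log\chi_+ .
$$

*(iv) For every $d_z$, the derivative computed from a single sample satisfies*
$$
\mathbb E\,\mathbb E_{\pi,\phi}\|\nabla^k_{\theta_1}\log p_\theta(X|Z)\|^2\ge C^{-1}\chi_-^{kN}-C .
$$

Theorem 3.2 shows that each latent dimension removes a factor $\chi^{N/2}$, until no exponential growth remains. The orders of the mean squares are given below, where the exponents become exact as the width increases.

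| | $d_z=1$ | $d_z=2$ | $d_z=3$ | $d_z=4$ | $d_z\ge5$ |
|---|---|---|---|---|---|
| Gradient | $\chi^{N/2}$ | subexponential | bounded | bounded | bounded |
| Hessian | $\chi^{3N/2}$ | $\chi^{N}$ | $\chi^{N/2}$ | subexponential | bounded |

Informally, the decoder decorrelates at the latent scale $\chi^{-N/2}$, so the latent integral averages about $\chi^{Nd_z/2}$ independent contributions. The lower bounds are proved for the block $b_1$, whose size is fixed. The conclusions therefore also hold for the spectral norm of the Hessian.

Parts (i) and (iv) have a further consequence when $d_z\ge3$. The exact gradient in the first decoder layer *vanishes* exponentially with depth, while its unbiased estimator explodes. The explosion seen in backpropagation is then entirely Monte Carlo error.

### 3.3 Extension to Deep Encoders

The data can play for the encoder the role that the latent variable plays for the decoder. Let $\Sigma_\phi(x)$ be diagonal, and let $\mu_\phi(x)$ and the log variances be the $2d_z$ outputs of a network $\mathsf{NN}(x;\phi)$. Then (1) holds uniformly in $\phi$. Denote the depths of the encoder and decoder by $N_{ed}$ and $N_{dd}$.

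**Theorem 3.3.** *Let the encoder and decoder be independent networks satisfying Assumptions 1 and 2. Suppose that $d_z>2k$, and that $\pi$ has compact support and satisfies Assumption 3 for some $p>k$. Then, for each sufficiently large width,*
$$
\sup_{N_{ed},\,N_{dd}}\ \mathbb E\|\nabla^k_{\theta,\phi}\mathcal L(\theta,\phi)\|^2<\infty .
$$

Theorem 3.3 includes all mixed derivatives. For $k=2$, it applies for instance to a finite set of images dequantized by uniform noise, provided that $d_x,d_z\ge5$.

### 3.4 Convergence Analysis

Mean-square smoothness is sufficient to analyze stochastic gradient Langevin dynamics (Welling and Teh, 2011). Let $\vartheta$ collect the parameters of both networks, each divided by its standard deviation in Assumption 2, and let $\mathsf P_0=\mathcal N(0,\mathrm I)$. For $\lambda>0$, the law $\mathsf P_\lambda\propto e^{\lambda\mathcal L}\mathsf P_0$ is the unique maximizer of the regularized objective
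$$
\mathsf P\mapsto\mathbb E_{\mathsf P}\mathcal L-\lambda^{-1}\mathrm D_{\rm KL}(\mathsf P\|\mathsf P_0).
$$
Starting from $\vartheta^{(0)}\sim\mathsf P_0$, consider
$$
\vartheta^{(n+1)}=e^{-\gamma}\vartheta^{(n)}+(1-e^{-\gamma})\lambda\,\widehat\nabla_\vartheta\mathcal L(\vartheta^{(n)};\mathcal D_{n+1})+\sqrt{1-e^{-2\gamma}}\;\xi_{n+1}. \tag{2}
$$
Here the $\xi_n$ are independent standard Gaussian vectors, and $\widehat\nabla_\vartheta\mathcal L$ is the pathwise estimator averaged over $B$ fresh independent pairs of data and latent noise. Let $\sigma^2$ be the total variance of the single-sample estimator, averaged over $\vartheta\sim\mathsf P_0$. In the setting of Theorem 3.3, $\mathcal L$ is bounded uniformly in the depths. We fix $\Delta\ge\lambda(\sup\mathcal L-\inf\mathcal L)$ independent of them.

**Theorem 3.4.** *Let the assumptions of Theorem 3.3 hold with $k=2$, and let $L^2=\mathbb E\|\nabla_\vartheta^2\mathcal L\|^2$. Then*
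$$
\big\|\mathrm{Law}(\vartheta^{(n)})-\mathsf P_\lambda\big\|_{\rm TV}\le e^{\Delta/2}\exp(-e^{-\Delta}n\gamma)+\lambda e^{\Delta}\sqrt{n\gamma\big(\gamma L^2+\sigma^2/B\big)} .
$$
*In particular, for $n\ge2$, $\gamma=e^\Delta\log n/(2n)$ and $B\ge\sigma^2/\gamma$, this distance is at most $C\log n/\sqrt n$, where $C$ does not depend on $N_{ed}$ or $N_{dd}$.*

In Theorem 3.4, both the step size and the number of iterations are independent of depth. The prescribed batch size is not, since $\sigma^2$ grows exponentially with $N_{dd}$ by Theorem 3.2. The criterion is convergence in law at a fixed temperature, which differs from the stationarity criterion of Surendran et al. (2025). The constant is exponential in $\lambda$.

## 4 DISCUSSION

At Gaussian parameters in the chaotic phase, the latent dimension decides whether depth makes the expected ELBO rough. From five latent dimensions on, the mean-square curvature is bounded at all depths. Depth still has a cost, which appears as exploding estimator variance and a vanishing signal in the early layers. Smoothness therefore does not imply that a useful representation is learned.

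The width threshold and the constants are not explicit, and at $d_z=2k$ we prove only subexponential growth. Our bounds transfer to parameter laws with bounded density relative to the initialization, but they do not cover the trajectories of plain SGD or Adam. Extending them to these algorithms, to the edge of chaos $\chi=1$, and to importance weighted objectives is left for future work.

# Supplementary Materials

**Notations.** We use the standard Gaussian matrices $\vartheta_\ell=(\sqrt{m_{\ell-1}}W_\ell/\sigma_w,\ b_\ell/\sigma_b)$. Passing from $\theta$ to $\vartheta$ changes derivative norms by factors bounded independently of $N$. We have
$$
u_{\ell+1}=\vartheta_{\ell+1}e_\ell,\qquad e_\ell=(\sigma_wh_\ell/\sqrt{m_\ell},\ \sigma_b),\qquad v_\ell:=\|e_\ell\|^2 .
$$
For $\ell\ge1$, $v_\ell$ lies in $[\sigma_b^2,\sigma_b^2+\sigma_w^2r^2]$.

Primes on these quantities refer to a second input $y'$. Let $D_\ell=\|h_\ell-h'_\ell\|^2/m_\ell$, and let $\rho_\ell$ be the cosine of the angle between $e_\ell$ and $e'_\ell$. In Lagrange's identity, keeping only the minors that involve the last coordinate gives
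$$
v_\ell v'_\ell(1-\rho_\ell^2)\ge\sigma_b^2\sigma_w^2D_\ell . \tag{3}
$$

Let $P_{\ell,j}$ be the projection on Hermite polynomials of total degree $j$ in $\vartheta_\ell$, the other layers being fixed. For $t\ge0$, set
$$
S_\ell(t)=\sum_{j\ge1}j^t\,\mathbb E(P_{\ell,j}\Phi)^2 .
$$
All the functions of the parameters considered below have derivatives of polynomial growth. For such a function, $\mathbb E\|\nabla^k\Phi\|^2$ is the sum of the squared Hermite coefficients, each weighted by $j(j-1)\cdots(j-k+1)$, where $j$ is its total degree. The total degree is the sum of the degrees in the layers. Minkowski's inequality in $L^k$, for the measure given by the squared coefficients, therefore yields
$$
\mathbb E\|\nabla^k_{\vartheta_\ell}\Phi\|^2\le S_\ell(k),\qquad \mathbb E\|\nabla_\vartheta^k\Phi\|^2\le\Big(\sum_\ell S_\ell(k)^{1/k}\Big)^k . \tag{4}
$$

## A SMOOTHNESS AND CONVERGENCE PROOFS

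### A.1 Proof of Proposition 3.1

Assume $\|\psi\|_\infty\le1$. Take $m$ large enough for Lemmas B.1–B.3 with $\bar p=k+1$, choosing $\kappa'=\kappa m_0/\sigma_w^2$ in Lemma B.1. Double integrals are with respect to $\nu(\mathrm dy)\nu(\mathrm dy')$.

**Separation of the inputs.** For $0\le\ell\le N-1$,
$$
\iint\mathbb E\big[(v_\ell v'_\ell)^{k+1}D_\ell^{-p}\big]\le C . \tag{5}
$$
For $\ell=0$, this follows from Assumption 3, since $v_0\le C(1+\|y\|^2)$. For $\ell=1$, it follows from Lemma B.1, which gives
$$
\mathbb ED_1^{-p}\le C\|y-y'\|^{-2p}e^{\kappa(\|y\|^2+\|y'\|^2)}.
$$
Lemma B.2(a) then gives the remaining cases.

**Smoothing in one layer.** Let $\Psi_y=\psi(y,\mathsf{NN}(y;\theta))$, let $\mathcal F_{\ell-1}$ be generated by the first $\ell-1$ layers, and set
$$
\alpha_j(y)=\mathbb E\big[(P_{\ell,j}\Psi_y)^2\mid\mathcal F_{\ell-1}\big]^{1/2},\qquad\text{so that}\quad \sum_j\alpha_j(y)^2\le1 .
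$$
Given all layers except the $\ell$-th, $\Psi_y$ is a function of the standard Gaussian vector $g=\vartheta_\ell e_{\ell-1}/\|e_{\ell-1}\|$. Similarly, $\Psi_{y'}$ is a function of a standard Gaussian vector $g'$, and $\mathrm{Cov}(g,g')=\rho_{\ell-1}\mathrm I$. The orthonormal Hermite polynomials satisfy
$$
\mathbb E[\mathrm{He}_{\mathbf i}(g)\mathrm{He}_{\mathbf i'}(g')]=\mathbf 1_{\mathbf i=\mathbf i'}\,\rho_{\ell-1}^{|\mathbf i|}.
$$
Applying Cauchy–Schwarz to the coefficients and then to the later layers, we get
$$
\big|\mathbb E[P_{\ell,j}\Psi_y\,P_{\ell,j}\Psi_{y'}\mid\mathcal F_{\ell-1}]\big|\le|\rho_{\ell-1}|^j\alpha_j(y)\alpha_j(y') .
$$
Moreover, $j^p|\rho|^j\le j^pe^{-j(1-\rho^2)/2}\le C(1-\rho^2)^{-p}$. Together with (3), this gives for $t\ge p$
$$
S_\ell(t)\le C\iint\mathbb E\Big[\Big(\frac{v_{\ell-1}v'_{\ell-1}}{D_{\ell-1}}\Big)^{p}\sum_{j\ge1}j^{t-p}\alpha_j(y)\alpha_j(y')\Big]. \tag{6}
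$$

**Proof of (i).** Taking $t=p$ in (6) and using (5) gives $S_\ell(p)\le C$. We next show that $S_\ell(0)\le C\tau^{N-\ell}$. This is clear for $\ell=N$, so let $\ell<N$.

Let a tilde indicate that $\vartheta_\ell$ is replaced by an independent copy. Then
$$
S_\ell(0)=\mathbb E\Phi^2-\mathbb E\Phi\widetilde\Phi=\iint\big(\mathbb E\Psi_y\Psi_{y'}-\mathbb E\Psi_y\widetilde\Psi_{y'}\big).
$$
Both terms in the integrand are expectations of the same function
$$
\varphi_{y,y'}(h,h')=\mathbb E\big[\psi(y,f(W_Nh+b_N))\,\psi(y',f(W_Nh'+b_N))\big]\in[-1,1],
$$
evaluated after $N-1-\ell$ steps of the two-point chain of Appendix B. The initial pairs are $(h_\ell,h'_\ell)$ and $(h_\ell,\tilde h'_\ell)$. Write $\widetilde D_\ell=\|h_\ell-\tilde h'_\ell\|^2/m$. By Lemma B.2(c),
$$
S_\ell(0)\le C\tau^{N-\ell}\iint\mathbb E\big[1+D_\ell^{-p}+\widetilde D_\ell^{-p}\big].
$$
Given $\mathcal F_{\ell-1}$, the vectors $u_\ell$ and $\tilde u'_\ell$ are independent. Lemma B.1 thus applies to $\widetilde D_\ell$ with $\omega=v_{\ell-1}+v'_{\ell-1}\ge2\sigma_b^2$. By Assumption 3 and (5), the double integral is bounded.

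Hölder's inequality now gives, with a new $\tau\in(0,1)$,
$$
S_\ell(k)\le S_\ell(0)^{1-k/p}S_\ell(p)^{k/p}\le C\tau^{N-\ell}. \tag{7}
$$
We conclude by (4). The constants depend on $\psi$ only through $\|\psi\|_\infty$.

**Proof of (ii).** Write $\Psi_y=F_{\ell,y}(u_\ell)$, where $F_{\ell,y}$ depends only on the later layers. Then $\|\nabla^k_{\vartheta_\ell}\Psi_y\|^2=v_{\ell-1}^k\|\nabla^kF_{\ell,y}(u_\ell)\|^2$. Since $j^k\le C(1+j(j-1)\cdots(j-k+1))$, Lemma B.3 gives
$$
\sum_jj^k\alpha_j(y)^2\le C\big(v_{\ell-1}\chi_+^{N-\ell}\big)^k .
$$
By Hölder's inequality, the same bound holds with $k$ replaced by $k-p$ on both sides. We insert it in (6) with $t=k$, using Cauchy–Schwarz and (5). This yields $S_\ell(k)\le C\chi_+^{(k-p)(N-\ell)}$, and (4) completes the proof. ∎

### A.2 Proof of Theorem 3.2

**Upper bounds.** Let $\nu=\mathcal N(0,2C_\Sigma\mathrm I_{d_z})$, and write $\nu(z)$ for its density. By (1), $q_\phi(z|x)\le C\nu(z)$. Up to a term independent of $\theta$, we have $\mathcal L=\Phi$ with
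$$
\psi(z,h)=\frac{1}{c^2\nu(z)}\,\mathbb E_\pi\Big[\Big(\langle X,h\rangle-\frac{\|h\|^2}2\Big)q_\phi(z|X)\Big]. \tag{8}
$$
This function and its derivatives in $h$ are bounded for $h\in[-r,r]^{d_x}$, uniformly over encoders satisfying (1). Assumption 3 holds for all $p<d_z/2$.

Part (i) follows from Proposition 3.1(i) with $p=k+1/4$. Part (ii) and the upper bound in (iii) follow from Proposition 3.1(ii) by letting $p\uparrow d_z/2$, since $m_*$ does not depend on $p$.

**Lower bounds.** Let $\bar q(z)=\mathbb E_\pi q_\phi(z|X)$. By (1), $\bar q$ is bounded below on compact sets, and $\bar q$ and each of its derivatives are bounded by $Ce^{-\|z\|^2/C}$, uniformly over encoders. Let $F(u)$ be the squared norm of the decoder output as a function of $u_1=u\in\mathbb R^m$. It depends only on layers $2,\dots,N$, and $0\le F\le d_xr^2$. Define
$$
\mathcal R(W,b)=\int F(Wz+b)\,\bar q(z)\,\mathrm dz .
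$$
The map $\theta_N\mapsto-\theta_N$ preserves the law of $\theta$ and sends $G_\theta$ to $-G_\theta$. The $b_1$-derivatives of the terms of $\mathcal L$ that are linear and quadratic in $G_\theta$ are therefore orthogonal. Hence
$$
M_N\ge\frac1{4c^4}\,\mathbb E\|\nabla_b^k\mathcal R(W_1,b_1)\|^2. \tag{9}
$$

Fix $\zeta_0\in C_c^\infty(\mathbb R^m)$ equal to $1$ on the ball of radius $2$, and let $H^t$ denote the Sobolev space of order $t$ on $\mathbb R^m$. Lemma A.1 shows that the latent average gains no more than $d_z/2$ derivatives, and Lemma A.2 shows that $F$ is rough.

**Lemma A.1.** *Let $0<t<k-d_z/2$. There is $C$ such that every deterministic smooth $F$, bounded together with its derivatives, satisfies*
$$
\|\zeta_0F\|_{H^t}^2\le CQ,\qquad Q:=\mathbb E\|\nabla_b^k\mathcal R(W_1,b_1)\|^2+\|F\|_\infty^2 .
$$

*Proof.* Write $d=d_z$ and $W=W_1$. Choose $\zeta\in C_c^\infty$ equal to $1$ near the support of $\zeta_0$, and let $g_W=\zeta\,\mathcal R(W,\cdot)$. On a ball containing the support of $\zeta$, the density of $b_1$ is bounded below. On that ball, the $H^k$ norm is controlled by the $L^2$ norms of the function and of its $k$-th derivative. Thus $\mathbb E\|g_W\|_{H^k}^2\le CQ$.

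The Fourier transform of $g_W$ is
$$
\hat g_W(\xi)=(2\pi)^{-m/2}\int F(u)e^{-i\langle\xi,u\rangle}\int\zeta(u-Wz)\,\bar q(z)\,e^{i\langle W^\top\xi,z\rangle}\,\mathrm dz\,\mathrm du .
$$
Integrating by parts $n$ times in $z$ gives
$$
|\hat g_W(\xi)|\le C_n\|F\|_\infty(1+\|W\|)^n\|W^\top\xi\|^{-n}.
$$
Choose $\epsilon\in(0,1)$ with $k+d(1-\epsilon)/2\ge t+d$. Since $W^\top\xi\sim\mathcal N(0,\sigma_w^2\|\xi\|^2\mathrm I_d/d)$, the event $\{\|W^\top\xi\|\le\|\xi\|^\epsilon\}$ has probability at most $C\|\xi\|^{-d(1-\epsilon)}$. We use Cauchy–Schwarz on this event and the previous bound on its complement. For $\|\xi\|\ge1$, we obtain
$$
|\mathbb E\hat g_W(\xi)|^2\le C\|\xi\|^{-d(1-\epsilon)}\,\mathbb E|\hat g_W(\xi)|^2+C_n\|F\|_\infty^2\|\xi\|^{-2n\epsilon}.
$$
For $\|\xi\|\le1$, we simply have $|\hat g_W(\xi)|\le C\|F\|_\infty$. Let $\mathcal TF(b)=\mathbb E\,\mathcal R(W,b)$, so that $\mathbb Eg_W=\zeta\mathcal TF$. Taking $n$ large and integrating in $\xi$ gives
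$$
\|\zeta\,\mathcal TF\|^2_{H^{t+d}}\le CQ. \tag{10}
$$

It remains to invert $\mathcal T$, which is the Fourier multiplier with symbol
$$
\Lambda(\xi)=\int\exp\Big(-\frac{\sigma_w^2\|z\|^2\|\xi\|^2}{2d}\Big)\bar q(z)\,\mathrm dz .
$$
Restricting the integral to $\|z\|\le(1+\|\xi\|)^{-1}$ gives $\Lambda(\xi)\ge C^{-1}(1+\|\xi\|)^{-d}$. A $\xi$-derivative of order $j$ of the exponential is bounded by $C\|z\|^j\exp(-\sigma_w^2\|z\|^2\|\xi\|^2/(4d))$. Hence $\|\nabla^j\Lambda(\xi)\|\le C_j(1+\|\xi\|)^{-d-j}$, and
$$
\|\nabla^j(1/\Lambda)(\xi)\|\le C_j(1+\|\xi\|)^{d-j}\qquad\text{for all } j\ge0 .
$$
The multiplier $\mathcal T^{-1}$ therefore maps $H^{t+d}$ to $H^t$. Away from the origin, the convolution kernel of such a multiplier is smooth, and it decreases rapidly together with all its derivatives (Stein, 1993, Chapter VI, §4). Write
$$
\zeta_0F=\zeta_0\mathcal T^{-1}(\zeta\,\mathcal TF)+\zeta_0\mathcal T^{-1}\big((1-\zeta)\mathcal TF\big).
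$$
The first term is controlled by (10). In the second, the supports of $\zeta_0$ and $1-\zeta$ are separated and $\|\mathcal TF\|_\infty\le\|F\|_\infty$. Its $H^t$ norm is thus at most $C\|F\|_\infty$. ∎

**Lemma A.2.** *For each sufficiently large $m$ and every $t>0$, the random function $F$ defined by the decoder satisfies $\mathbb E\|\zeta_0F\|_{H^t}^2\ge C^{-1}\chi_-^{tN}$ for all large $N$.*

*Proof.* We use Lemma B.2 with $p=1$. For $h\neq h'$, let
$$
\varphi(h,h')=\mathbb E\big(\|f(W_Nh+b_N)\|^2-\|f(W_Nh'+b_N)\|^2\big)^2 .
$$
By (3), the two pre-activations have a positive joint density. So $\varphi>0$ everywhere, and $\Pi(\varphi)>0$.

Fix an integer $n_1$, let $n=N-2-n_1\ge0$, and choose $w\in\mathbb R^m$ with $\|w\|^2=\chi_-^{-n}$. For $\|u\|\le1$, start the two-point chain at $(f(u),f(u+w))$. Its initial distance satisfies $D\ge C^{-1}\chi_-^{-n}$, so Lemma B.2(a) gives $\mathbb ED^{-1}\le C$ after $n$ steps. Applying Lemma B.2(c) to the remaining $n_1$ steps,
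$$
\mathbb E\big(F(u+w)-F(u)\big)^2\ge\Pi(\varphi)-C\tau^{n_1}\ge\Pi(\varphi)/2,
$$
where $n_1$ is chosen large, independently of $N$.

For $\delta>0$, Plancherel's identity, split at $\|\xi\|=\delta/\|w\|$, gives
$$
\int_{\|u\|\le1}\big(F(u+w)-F(u)\big)^2\mathrm du\le\delta^2\|\zeta_0F\|_{L^2}^2+4\Big(\frac{\|w\|}\delta\Big)^{2t}\|\zeta_0F\|_{H^t}^2 .
$$
We take expectations. Since $\|\zeta_0F\|_{L^2}\le C$, a small fixed $\delta$ yields $\mathbb E\|\zeta_0F\|^2_{H^t}\ge C^{-1}\|w\|^{-2t}$. ∎

**End of the proof.** Apply Lemma A.1 conditionally on layers $2,\dots,N$. By (9) and Lemma A.2, $M_N\ge C^{-1}\chi_-^{tN}-C$ for every $0<t<k-d_z/2$. This proves the lower bound in (iii).

For (iv), the sign symmetry used in (9) bounds the left-hand side from below by $(4c^4)^{-1}\mathbb E\|\nabla^kF(W_1Z+b_1)\|^2$. The vector $W_1Z+b_1$ is independent of $F$, and its density is bounded below on a ball containing the support of $\zeta_0$. This quantity is therefore at least $C^{-1}\mathbb E\|\zeta_0F\|_{H^k}^2-C$. Lemma A.2 with $t=k$ concludes the proof. ∎

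### A.3 Proof of Theorem 3.3

We may assume $p\le k+1$. Conditionally on $\phi$, representation (8) and estimate (7) give $S_\ell(k)\le C\tau^{N_{dd}-\ell}$ for each decoder layer, uniformly in $\phi$.

Conditionally on $\theta$, we have $\mathcal L=\int\psi_\theta(x,\mathsf{NN}(x;\phi))\,\pi(\mathrm dx)$. Here $\psi_\theta(x,\cdot)$ is the ELBO of $x$ as a function of the mean and log variances. Since $x$ and $G_\theta$ are bounded, $\psi_\theta$ and its derivatives in the second argument are bounded on $\operatorname{supp}\pi\times[-r,r]^{2d_z}$, uniformly in $\theta$. Hence (7) gives $S_\ell(k)\le C\tau^{N_{ed}-\ell}$ for each encoder layer.

We integrate out the conditioning and apply (4) to the layers of both networks together. The sum is bounded by two convergent geometric series. ∎

### A.4 Proof of Theorem 3.4

Let $Y$ solve
$$
\mathrm dY_t=(\lambda\nabla\mathcal L(Y_t)-Y_t)\,\mathrm dt+\sqrt2\,\mathrm d\mathsf B_t,\qquad Y_0\sim\mathsf P_0,
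$$
where $\mathsf B$ is a Brownian motion. This diffusion is non-explosive and reversible with respect to $\mathsf P_\lambda$, and $e^{-\Delta}\le\mathrm d\mathsf P_\lambda/\mathrm d\mathsf P_0\le e^\Delta$. By bounded perturbation of the Gaussian Poincaré inequality, its spectral gap is at least $e^{-\Delta}$ (Bakry et al., 2014, Chapters 3 and 4). The initial chi-square divergence from $\mathsf P_\lambda$ is at most $e^\Delta$. Therefore,
$$
\|\mathrm{Law}(Y_t)-\mathsf P_\lambda\|_{\rm TV}\le e^{\Delta/2}\exp(-e^{-\Delta}t). \tag{11}
$$

For the stationary process, the spectral theorem gives $\mathbb E|g(Y_{t+s})-g(Y_t)|^2\le2s\,\mathbb E_{\mathsf P_\lambda}\|\nabla g\|^2$ for every $g$ in the domain of the Dirichlet form. The path law of $Y$ has density at most $e^\Delta$ with respect to the stationary one. Applying this to each coordinate of $\nabla\mathcal L$, we get
$$
\mathbb E\|\nabla\mathcal L(Y_{t+s})-\nabla\mathcal L(Y_t)\|^2\le2s\,e^{2\Delta}L^2. \tag{12}
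$$

Condition on the mini-batches, which we take independent of $Y$. The recursion (2) is the value at the times $j\gamma$ of a process $Y'$ with diffusion coefficient $\sqrt2$ and drift $\lambda\widehat\nabla\mathcal L(Y'_{j\gamma};\mathcal D_{j+1})-Y'_t$ on $[j\gamma,(j+1)\gamma)$.

Following the argument of Chen et al. (2023), we apply Girsanov's theorem so that the error is evaluated along the exact process. We first stop both processes on leaving a ball, where the drifts are bounded. We then let the radius grow, using the lower semicontinuity of the KL divergence. After averaging over the mini-batches by convexity, this gives
$$
\mathrm D_{\rm KL}\big(\mathrm{Law}(Y_{n\gamma})\,\|\,\mathrm{Law}(\vartheta^{(n)})\big)\le\frac{\lambda^2}4\sum_{j<n}\int_0^\gamma\mathbb E\big\|\nabla\mathcal L(Y_{j\gamma+s})-\widehat\nabla\mathcal L(Y_{j\gamma};\mathcal D_{j+1})\big\|^2\mathrm ds .
$$
By unbiasedness, (12) and $\mathrm{Law}(Y_t)\le e^{2\Delta}\mathsf P_0$, the integrand is at most $e^{2\Delta}(2sL^2+\sigma^2/B)$. The divergence is thus at most $\lambda^2e^{2\Delta}n\gamma(\gamma L^2+\sigma^2/B)/4$.

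Pinsker's inequality and (11) prove the first claim. The second follows by substitution, since $L$ is bounded uniformly in the depths by Theorem 3.3. ∎

## B TECHNICAL LEMMAS

Assumptions 1 and 2 hold throughout this section.

**Lemma B.1.** *Let $\bar p,\kappa'>0$. Let $(u_i,u_i')_{i\le m}$ be i.i.d. centered Gaussian pairs with variances $v,v'$ and $\mathrm{Var}(u_i-u_i')=\omega>0$, and set*
$$
R=\frac1{m\omega}\sum_{i=1}^m\big(f(u_i)-f(u_i')\big)^2 .
$$
*There are $m_*$ and $C$, independent of $m,v,v',\omega$, such that for $m\ge m_*$ and $0<p\le\bar p$,*
$$
\mathbb ER^p\le C,\qquad \mathbb ER^{-p}\le Ce^{\kappa'(v+v')}.
$$

*Proof.* By Jensen's inequality, it suffices to take $p=\bar p$. Let $U_i=(f(u_i)-f(u_i'))^2/\omega$ and $g_i=(u_i-u_i')/\sqrt\omega$. The mean value theorem gives
$$
C^{-1}g_i^2e^{-C(|u_i|+|u_i'|)}\le U_i\le Cg_i^2 .
$$
The upper bound proves the first claim.

For $0<\epsilon\le1/8$, the lower bound and Cauchy–Schwarz give $\mathbb EU_1^{-\epsilon}\le C_1e^{C_1\epsilon^2(v+v')}$, where $C_1$ depends only on $f$. For $m\ge p/\epsilon$, the arithmetic–geometric mean inequality and Jensen's inequality yield
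$$
\mathbb ER^{-p}\le\big(\mathbb EU_1^{-p/m}\big)^m\le\big(\mathbb EU_1^{-\epsilon}\big)^{p/\epsilon}.
$$
We conclude by choosing $\epsilon$ with $C_1p\epsilon\le\kappa'$. ∎

Let $T_n(h)=f(W_nh+b_n)$ be independent hidden layers, with $W_n\in\mathbb R^{m\times m}$, and set $\mathsf H_n=T_n\circ\dots\circ T_1$. For distinct $h,h'\in[-r,r]^m$, the *two-point chain* is $(\mathsf H_n(h),\mathsf H_n(h'))$. Its components remain distinct almost surely, since $f$ is injective. We write $D_n=\|\mathsf H_n(h)-\mathsf H_n(h')\|^2/m$.

**Lemma B.2.** *Let $\bar p>0$ and $1<\chi_-<\chi<\chi_+$. For each sufficiently large $m$, the two-point chain has an invariant law $\Pi$ on distinct pairs. For every $0<p\le\bar p$, there are $C$ and $\tau$ such that, for all $n$ and all initial points:*

*(a) $\mathbb ED_n^{-p}\le C(\chi_-^{-pn}D_0^{-p}+1)$;*

*(b) $\mathbb E\|\nabla\mathsf H_n(h)\|^{2p}\le C\chi_+^{pn}$;*

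*(c) $|\mathbb E\varphi(\mathsf H_n(h),\mathsf H_n(h'))-\Pi(\varphi)|\le C\tau^n(1+D_0^{-p})\|\varphi\|_\infty$ for all bounded measurable $\varphi$.*

*Proof.* Let $h_n=\mathsf H_n(h)$. Let $w_n$ be either the difference quotient $(\mathsf H_n(h)-\mathsf H_n(h'))/\sqrt{D_0}$, or a tangent vector $\nabla\mathsf H_n(h)w_0$ with $\|w_0\|^2=m$. We treat the tangent case as $D_0=0$. Set
$$
v_n=\sigma_b^2+\sigma_w^2\|h_n\|^2/m,\qquad A_n=\|w_n\|^2/m,\qquad\eta_n=\langle h_n,w_n\rangle/m .
$$
Then $A_0=1$, and $\sigma_w^2\eta_0^2\le v_0-\sigma_b^2$ by Cauchy–Schwarz.

**Limit over a fixed number of layers.** Let $u=W_{n+1}h_n+b_{n+1}$ and $\dot u=W_{n+1}w_n$. Given the first $n$ layers, the pairs $(u_i,\dot u_i)$ are i.i.d. centered Gaussian. Their variances are $v_n$ and $\sigma_w^2A_n$, and their covariance is $\sigma_w^2\eta_n$. Equivalently,
$$
\dot u_i=\frac{\sigma_w^2\eta_n}{v_n}u_i+\sqrt{\Gamma_n}\,g_i,\qquad\Gamma_n=\sigma_w^2A_n-\frac{\sigma_w^4\eta_n^2}{v_n},
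$$
with $g_i$ standard Gaussian and independent of $u_i$. By Taylor's formula, $w_{n+1,i}=f'(u_i)\dot u_i+\mathcal O(\sqrt{D_0}\,\dot u_i^2)$.

Suppose that $m\to\infty$, $D_0\to0$ and $(v_0,\eta_0)$ converges. By Chebyshev's inequality and induction, $(v_n,\eta_n,A_n)$ converges in probability for each fixed $n$. The limit follows the deterministic recursion
$$
v^+=V(v),\qquad\eta^+=V'(v)\eta,\qquad A^+=\Gamma\,\mathbb Ef'(u)^2+\frac{\sigma_w^4\eta^2}{v^2}\,\mathbb E[u^2f'(u)^2], \tag{13}
$$
where $u\sim\mathcal N(0,v)$ and $V'(v)=\sigma_w^2\mathbb E[uf(u)f'(u)]/v$.

**Growth of the limit.** By Cauchy–Schwarz and $\sigma_w^2\mathbb Ef(u)^2\le v^+$,
$$
\Gamma^+=\chi(v)\Gamma+\frac{\sigma_w^6\eta^2}{v^2}\Big(\mathbb E[u^2f'(u)^2]-\frac{\sigma_w^2\,(\mathbb E[uf(u)f'(u)])^2}{v^+}\Big)\ge\chi(v)\Gamma .
$$
Since $\Gamma_0\ge\sigma_w^2\sigma_b^2/v_0$ and $A_n\ge\Gamma_n/\sigma_w^2$, the solution of (13) satisfies $A_n\ge C^{-1}\prod_{i<n}\chi(v_i)$.

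For the reverse bound, concavity gives $0\le uf(u)f'(u)\le f(u)^2$. Hence $0\le V'(v_*)\le1-\sigma_b^2/v_*<1$. As $v_n\to v_*$ uniformly, $\eta_n$ is uniformly bounded, and so $A^+\le\chi(v)A+C$.

Because $\chi>1$, these two bounds show that $A_n^{1/n}\to\chi$ along (13), uniformly in the initial condition. Fix $n_*$ such that $\chi_-^{n_*}<A_{n_*}<\chi_+^{n_*}$ for all initial conditions.

**Finite width.** For large $m$, Lemma B.1 bounds $\mathbb EA_{n_*}^{-2\bar p}$ for difference quotients, uniformly in $m$ and the initial pair. For tangent vectors, $A_{n+1}\le C\|W_{n+1}w_n\|^2/m$ bounds $\mathbb EA_{n_*}^{2\bar p}$ uniformly.

We claim that there are $m_*$ and $\delta>0$ such that, for $m\ge m_*$,
$$
\mathbb EA_{n_*}^{-\bar p}\le\chi_-^{-\bar pn_*}\ \text{ if }0<D_0\le\delta,\qquad \mathbb EA_{n_*}^{\bar p}\le\chi_+^{\bar pn_*}\ \text{ for tangent vectors}.
$$
Otherwise, one inequality fails along a sequence with $m\to\infty$ and $D_0\to0$. We extract a subsequence on which $(v_0,\eta_0)$ converges. Convergence in probability and uniform integrability then contradict the choice of $n_*$. By Jensen's inequality, both bounds extend to $p\le\bar p$.

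For $D_0>\delta$, Lemma B.1 gives $\mathbb ED_{n_*}^{-p}\le C$. Thus, for all distinct pairs,
$$
\mathbb ED_{n_*}^{-p}\le\chi_-^{-pn_*}D_0^{-p}+C. \tag{14}
$$
Iterating (14) proves (a), since the fewer than $n_*$ remaining layers cost a constant factor. Iterating the tangent bound and summing over a basis of $\mathbb R^m$ proves (b).

**Mixing.** We use Harris' theorem in the following form (Hairer and Mattingly, 2011, Theorem 1.2). Suppose that a Markov kernel $\mathsf K$ satisfies $\mathsf K\mathcal V\le\tau_0\mathcal V+C$, with $\mathcal V\ge0$ and $\tau_0<1$. Suppose also that, on each sublevel set of $\mathcal V$, it dominates a fixed nonzero measure. Then $\mathsf K$ has a unique invariant law $\Pi$, and $|\mathsf K^n\varphi-\Pi(\varphi)|\le C\tau^n(1+\mathcal V)\|\varphi\|_\infty$.

Let $\mathsf K$ be the $n_*$-step kernel and $\mathcal V=D^{-p}$. The drift condition is (14). On a sublevel set of $\mathcal V$, (3) shows that the covariance matrices of the pairs of pre-activations lie in a compact set of positive definite matrices. Their joint densities on $\mathbb R^{2m}$ therefore have a common positive lower bound on the unit ball. This gives the domination after one step, and hence after $n_*$ steps.

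By uniqueness, $\Pi$ is also invariant for one step. Applying the theorem to the $i$-step expectation of $\varphi$, for $0\le i<n_*$, proves (c). ∎

**Lemma B.3.** *Let $F_{\ell,y}(u)$ denote $\psi(y,\mathsf{NN}(y;\theta))$ as a function of $u_\ell=u$. If $m$ is large enough for Lemma B.2 with $\bar p\ge k$, then*
$$
\sup_{y,u}\ \mathbb E\|\nabla^kF_{\ell,y}(u)\|^2\le C\chi_+^{k(N-\ell)} .
$$

*Proof.* We show by induction on $1\le j\le k$ that, uniformly in $h$,
$$
\|\nabla^j\mathsf H_n(h)\|_{L^{2k/j}}\le C\chi_+^{jn/2}. \tag{15}
$$
The case $j=1$ is Lemma B.2(b). For $j\ge2$, the chain rule gives
$$
\nabla^j\mathsf H_n=\nabla T_n(\mathsf H_{n-1})\,\nabla^j\mathsf H_{n-1}+E_n .
$$
The remainder $E_n$ is a finite sum of terms $\nabla^iT_n(\mathsf H_{n-1})[\nabla^{j_1}\mathsf H_{n-1},\dots,\nabla^{j_i}\mathsf H_{n-1}]$, with $i\ge2$ and positive orders satisfying $j_1+\dots+j_i=j$. We have $\|\nabla^iT_n\|\le C\|W_n\|^i$, and $W_n$ is independent of $\mathsf H_{n-1}$. By Hölder's inequality and the induction hypothesis, $\|E_n\|_{L^{2k/j}}\le C\chi_+^{jn/2}$.

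Unrolling the recursion gives $\nabla^j\mathsf H_n=\sum_{i=1}^nJ_{i,n}E_i$, where $J_{i,n}$ is the Jacobian of $T_n\circ\dots\circ T_{i+1}$ at $\mathsf H_i(h)$. We apply Lemma B.2(b) conditionally on the first $i$ layers. Since $j\ge2$ and $\chi_+>1$,
$$
\|\nabla^j\mathsf H_n\|_{L^{2k/j}}\le C\sum_{i=1}^n\chi_+^{(n-i)/2}\chi_+^{ji/2}\le C\chi_+^{jn/2},
$$
which proves (15).

For $\ell<N$, $F_{\ell,y}$ is the composition of $f$, a copy of $\mathsf H_{N-1-\ell}$, the independent output layer, and $\psi(y,\cdot)$. One more application of the chain rule and Hölder's inequality gives the result. The case $\ell=N$ is immediate. ∎
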